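# A Short Proof of the One-Pass Bound for Low-Rank Approximation of a Matrix Product

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Let $A,B\in\mathbb R^{d\times n}$ be nonzero matrices that can be read only once. We want a matrix of rank at most $r$ that is close to $A^TB$ in spectral norm. Wu [9] solved this problem by running the two-pass algorithm of Bhojanapalli, Jain and Sanghavi [2] on Gaussian sketches of $A$ and $B$. This note gives a simpler proof of Wu's error bound.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $A_i,B_j$ for the columns of $A,B$. For an $n\times n$ matrix $M$, we write $M_r$ for its rank-$r$ truncated SVD. Throughout, $0<\epsilon,\gamma<1$ and $\zeta>0$.

The algorithm of [2] places each position $(i,j)$ in a set $\Omega$ independently, with probability $\hat q_{ij}=\min\{1,q_{ij}\}$, where

$$q_{ij}=\frac mn\left(\frac{\|A_i\|^2}{\|A\|_F^2}+\frac{\|B_j\|^2}{\|B\|_F^2}\right).\tag{1}$$

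It then runs $T$ iterations of weighted alternating least squares (ALS) on the entries of $A^TB$ indexed by $\Omega$. Like [9], we treat this subroutine as a black box with the following published guarantee.

**Two-pass guarantee** [2, Theorem 3.4]. *There is an absolute constant $C_0$ with the following property. Let $M=A^TB$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $0<\beta<1$, and take*

$$T=\log\frac{\|A\|_F+\|B\|_F}{\zeta},\qquad m=\frac{C_0}{\beta}\left(\frac{\|A\|_F^2+\|B\|_F^2}{\|M\|_F}\right)^2\frac{nr^3}{\epsilon^2}\left(\frac{\sigma_1}{\sigma_r}\right)^2T^2\log n.$$

*With probability at least $1-\beta$, the output $\widehat M$ obeys*

$$\|M-\widehat M\|\le\|M-M_r\|+\epsilon\|M-M_r\|_F+\zeta.\tag{2}$$

Wu's theorem bounds the error that sketching adds to (2). Its proof uses the Frobenius-norm bound for sketched products [6], the stable-rank theorem of Cohen, Nelson and Woodruff [3], a perturbation lemma for singular values, and an analysis of two cases. The later paper [10] treats a different, rescaled estimator. It also relies on the stable-rank theorem, and it redoes the analysis of ALS.

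Our proof replaces all four ingredients by one Gaussian moment computation, given in full, and the triangle inequality. At the end we show that (2) can be dispensed with too, provided an explicit final check is added to the algorithm.

## 2 Key Idea

Let $\Pi\in\mathbb R^{k\times d}$ have i.i.d. $N(0,1/k)$ entries, and put

$$\widetilde A=\Pi A,\qquad \widetilde B=\Pi B,\qquad M=A^TB,\qquad \widetilde M=\widetilde A^T\widetilde B,\qquad D=\widetilde M-M.$$

The first observation is that $M_r$ is itself a candidate rank-$r$ approximation of $\widetilde M$. It follows at once that sketching adds at most $2\|D\|+\epsilon\|D\|_F$ to the error. The proof in [9] instead writes $\|\widetilde M-\widetilde M_r\|_F^2$ as a difference of two squares and estimates each. That step is the source of its perturbation lemma and its two cases.

The second observation is that both norms of $D$ are controlled by its action on a single vector $y$. After decoupling, the $p$-th moment of $\|Dy\|$ is bounded by a product of moments of Gaussian vectors. Coordinate vectors $y$ then give the Frobenius norm, and a Gaussian $y$ gives the spectral norm.

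The Gaussian choice works because, in $L^p$, the length $\|Dy\|$ is at least of order $\sqrt p\,\|D\|$. Meanwhile $\|By\|$ is at most of order $\sqrt p\,\|B\|$ once $p$ exceeds the stable rank of $B$. The two factors $\sqrt p$ cancel, so we never have to estimate a supremum over the sphere.

The resulting estimates for $D$ are known up to constants, and our contribution is the short derivation. The moment proof in [3] cuts $A$ and $B$ into blocks and applies a subspace-embedding bound to every pair of blocks. For the corresponding sample-covariance bound, van Handel [8] uses decoupling and a Gaussian comparison theorem. Zhivotovskiy [11] is closest in spirit: he also averages over random test vectors, using an entropy duality formula and truncated Gaussian measures.

Three devices below are borrowed. The decoupling step is standard (see [8]). Testing a spectral norm with a Gaussian vector is familiar from numerical linear algebra [4, Section 4.3]. The passage to the Frobenius norm follows Kane and Nelson [5].

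## 3 Main Result

The one-pass algorithm of [9] forms $\widetilde A$ and $\widetilde B$, samples entries of $\widetilde M$ according to (1) with $\widetilde A,\widetilde B$ in place of $A,B$, and runs weighted ALS. Call its output $\widehat M$. Let $\widetilde\sigma_i$ be the singular values of $\widetilde M$, and let

$$\tilde r=\max\left\{\frac{\|A\|_F^2}{\|A\|^2},\ \frac{\|B\|_F^2}{\|B\|^2}\right\}\ge1.$$

As in [9], the choice of $m$ below presupposes $\widetilde\sigma_r>0$.

**Theorem 1.** *There are absolute constants $C_1,C_2$ such that the following holds. Take*

$$T=\log\frac{\|\widetilde A\|_F+\|\widetilde B\|_F}{\zeta},\qquad m=\frac{C_1}{\gamma}\left(\frac{\|\widetilde A\|_F^2+\|\widetilde B\|_F^2}{\|\widetilde M\|_F}\right)^2\frac{nr^3}{\epsilon^2}\left(\frac{\widetilde\sigma_1}{\widetilde\sigma_r}\right)^2T^2\log n,$$

*and*

$$k\ge C_2\,\frac{\tilde r+\log(3/\gamma)}{\epsilon^2}.\tag{3}$$

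*Put $\eta_0=\epsilon+\epsilon^2\sqrt{\tilde r}$. With probability at least $1-\gamma$,*

$$\|M-\widehat M\|\le\|M-M_r\|+\epsilon\|M-M_r\|_F+\zeta+\eta_0\|A\|\|B\|.\tag{4}$$

This contains [9, Theorem 1]. That theorem has the same $m$ and $T$, but requires (3) with $\max\{\tilde r,\log(2n)\}$ in place of $\tilde r$. Its conclusion is (4) with $\eta_0$ replaced by the larger number

$$\eta=\max\left\{2\epsilon+\epsilon^2(\tilde r+\sqrt r),\ \ 2\epsilon+\epsilon^2\tilde r+\epsilon^{1.5}\sqrt{2\tilde rC_{AB}(\sqrt r+\tilde r)}\right\},\qquad C_{AB}=\frac{\|M\|_F}{\|A\|_F\|B\|_F}.$$

## 4 Proof

We need two lemmas. The first records elementary moment bounds for a Gaussian vector.

**Lemma 1.** *Let $X$ be a fixed matrix, $g$ a standard Gaussian vector, and $p\ge2$ an even integer.*

*(a) $\mathbb E\|Xg\|^p\ge(p/9)^{p/2}\|X\|^p$.*

*(b) If $\|X\|\le1$ and $s\ge\max\{p,\|X\|_F^2\}$, then $\mathbb E\|Xg\|^p\le(2s)^{p/2}$.*

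*Proof.* The variable $\|Xg\|^2$ has the law of $\sum_i\lambda_ig_i^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $X^TX$. For (a), keep only the first term and use

$$\mathbb Eg_1^p=1\cdot3\cdots(p-1)\ge(p/2)!\ge\left(\frac p{2e}\right)^{p/2}.$$

For (b), put $u=\|Xg\|^2/(2s)$. Since $u\le e^{u-1}$, and $1-\lambda/2\ge e^{-\lambda}$ for $\lambda\in[0,1]$,

$$\mathbb Eu^{s/2}\le e^{-s/2}\,\mathbb Ee^{\|Xg\|^2/4}=e^{-s/2}\prod_i(1-\lambda_i/2)^{-1/2}\le e^{(\|X\|_F^2-s)/2}\le1.$$

As $p\le s$, it follows that $\mathbb Eu^{p/2}\le1$. □

**Lemma 2.** *Suppose $\|A\|=\|B\|=1$, and let $p$ be an even integer with $\tilde r\le p\le k$. Then*

$$(\mathbb E\|D\|^p)^{1/p}\le17\sqrt{p/k},\qquad(\mathbb E\|D\|_F^p)^{1/p}\le4\sqrt{p\tilde r/k}.$$

*Proof.* Let $\Pi'$ be an independent copy of $\Pi$. The matrices $U=\Pi+\Pi'$ and $V=\Pi-\Pi'$ are independent and have i.i.d. $N(0,2/k)$ entries. Also $\mathbb E[U^TV\mid\Pi]=\Pi^T\Pi-I$. So for every fixed $y\in\mathbb R^n$,

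$$Dy=\mathbb E[A^TU^TVBy\mid\Pi].$$

Each of $V$ and $U^T$ maps a fixed vector $w$ to $\sqrt{2/k}\,\|w\|$ times a standard Gaussian vector. Conditioning on $V$ therefore shows that $A^TU^TVBy$ has the law of

$$\frac2k\,\|By\|\,\|h\|\,A^Tz,$$

where $h\in\mathbb R^k$ and $z\in\mathbb R^d$ are independent standard Gaussian vectors. Apply Jensen's inequality, and then Lemma 1(b) with $(X,s)=(I_k,k)$ and $(X,s)=(A^T,p)$:

$$\mathbb E\|Dy\|^p\le\left(\frac2k\right)^p(2k)^{p/2}(2p)^{p/2}\|By\|^p=\left(\frac{16p}k\right)^{p/2}\|By\|^p.\tag{5}$$

For the spectral norm, average (5) over a standard Gaussian vector $y=g$ independent of $\Pi$. Lemma 1(a), applied conditionally on $\Pi$, and Lemma 1(b) with $(X,s)=(B,p)$ give

$$\left(\frac p9\right)^{p/2}\mathbb E\|D\|^p\le\mathbb E\|Dg\|^p\le\left(\frac{16p}k\right)^{p/2}(2p)^{p/2}.$$

The first claim follows because $9\cdot16\cdot2<17^2$.

For the Frobenius norm, use the triangle inequality in $L^{p/2}$ and (5) with $y=e_j$:

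$$(\mathbb E\|D\|_F^p)^{2/p}\le\sum_j(\mathbb E\|De_j\|^p)^{2/p}\le\frac{16p}k\|B\|_F^2\le\frac{16p\tilde r}k.\qquad\square$$

*Proof of Theorem 1.* Take $C_2=2\cdot10^4$ and any $C_1\ge2C_0$. We first show that, with probability at least $1-\gamma/3$,

$$Z:=2\|D\|+\epsilon\|D\|_F\le\eta_0\|A\|\|B\|.\tag{6}$$

This claim is invariant under rescaling $A$ and $B$, so in proving it we may assume $\|A\|=\|B\|=1$. Put $L=\tilde r+\log(3/\gamma)>2$, and choose an even integer $p\in[L,2L]$. By (3), $\sqrt{p/k}\le\epsilon/100$. Lemma 2 therefore applies and gives

$$(\mathbb EZ^p)^{1/p}\le\left(34+4\epsilon\sqrt{\tilde r}\right)\frac\epsilon{100}\le\frac{\eta_0}e.$$

By Markov's inequality, $\Pr(Z>\eta_0)\le e^{-p}\le\gamma/3$. This proves the claim.

Conditionally on $\Pi$, the algorithm is the two-pass algorithm on $\widetilde A,\widetilde B$ with $\beta=C_0\gamma/C_1\le\gamma/2$. Hence, with probability at least $1-\gamma/2$,

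$$\begin{aligned}
\|M-\widehat M\|&\le\|D\|+\|\widetilde M-\widetilde M_r\|+\epsilon\|\widetilde M-\widetilde M_r\|_F+\zeta\\
&\le\|D\|+\|\widetilde M-M_r\|+\epsilon\|\widetilde M-M_r\|_F+\zeta\\
&\le\|M-M_r\|+\epsilon\|M-M_r\|_F+\zeta+Z.
\end{aligned}$$

The first line uses (2). The second holds because the truncated SVD is optimal in both norms, and the third is the triangle inequality. Together with (6), this gives (4) with failure probability at most $\gamma/3+\gamma/2<\gamma$. □

**A variant that does not use (2).** The proof of Theorem 1 is complete. We now show that Wu's error bound needs no convergence theory for ALS if the algorithm checks its answer.

Let $R$ have entries $\widetilde M_{ij}/\hat q_{ij}$ on $\Omega$ and zeros elsewhere. Return the ALS output $X$ if

$$\|R-X\|\le\|R-R_r\|+\zeta,\tag{7}$$

and otherwise return $X=R_r$, which always satisfies (7). A similar safeguard, by cross-validation, is suggested in [2, footnote 3]. The argument below follows the initialization step of [2], whose idea goes back to Achlioptas and McSherry [1].

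**Proposition 1.** *Suppose that $n\ge2$, that $k$ satisfies (3), and that*

$$m\ge\frac{12}\gamma\left(\frac{\|\widetilde A\|_F^2+\|\widetilde B\|_F^2}{\|\widetilde M\|_F}\right)^2\frac{nr}{\epsilon^2}\log n.$$

*With probability at least $1-\gamma$, every $X$ satisfying (7) obeys (4) with $X$ in place of $\widehat M$ and $\eta_0+\epsilon$ in place of $\eta_0$.*

Note that $\eta_0+\epsilon\le\eta$, and that the $m$ of Theorem 1 is large enough whenever $T\ge1$ and $C_1\ge12$.

*Proof.* We use the matrix Bernstein inequality [7, Theorem 1.6]. Let $S_\ell$ be independent centered $n\times n$ matrices with $\|S_\ell\|\le K$, and suppose both $\|\sum\mathbb ES_\ell S_\ell^T\|$ and $\|\sum\mathbb ES_\ell^TS_\ell\|$ are at most $v$. Then, for $t\ge0$,

$$\Pr\left(\Big\|\sum S_\ell\Big\|\ge t\right)\le2n\exp\left(-\frac{t^2}{2v+2Kt/3}\right).$$

Condition on $\Pi$, and set

$$F=\|\widetilde A\|_F\|\widetilde B\|_F,\qquad\mu=\frac mn,\qquad a_i=\frac{\|\widetilde A_i\|}{\|\widetilde A\|_F},\qquad b_j=\frac{\|\widetilde B_j\|}{\|\widetilde B\|_F}.$$

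Then $|\widetilde M_{ij}|\le Fa_ib_j$ and $q_{ij}=\mu(a_i^2+b_j^2)$. The entries of $R-\widetilde M$ are independent and centered, and they vanish unless $0<q_{ij}<1$. In that case entry $(i,j)$ has absolute value at most $|\widetilde M_{ij}|/q_{ij}\le F/\mu$. Its variance is at most $\widetilde M_{ij}^2/q_{ij}\le(F^2/\mu)\min\{a_i^2,b_j^2\}$. Summing the variances along rows and columns shows that, with one summand per entry, we may take $K=F/\mu$ and $v=F^2/\mu$.

Choose $t=\epsilon\|\widetilde M\|_F/(2\sqrt r)\le F$. Since $\|\widetilde A\|_F^2+\|\widetilde B\|_F^2\ge2F$, the assumption on $m$ gives

$$\Pr(\|R-\widetilde M\|\ge t)\le2ne^{-\mu t^2/(4F^2)}\le2n^{1-3/\gamma}\le4\cdot8^{-1/\gamma}\le\gamma/2.$$

Outside this event, (7) and the optimality of $R_r$ yield

$$\|M-X\|\le\|M-R\|+\|R-M_r\|+\zeta\le\|M-M_r\|+2\|D\|+2t+\zeta.$$

Finally, $\|M_r\|_F\le\sqrt r\,\|A\|\|B\|$, so

$$2t\le\epsilon\left(\|D\|_F+\|M-M_r\|_F+\|A\|\|B\|\right).$$

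The proposition now follows from (6), whose proof did not use (2). □
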